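\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Linear dimensionality reduction into $\ell_1$ for every unconditional norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which unconditional norms on $\R^n$ admit linear dimension reduction of finite sets into $\ell_1$, and how far the dimension can be reduced. Round each coordinate of $x$ of magnitude below $\delta$ randomly to $0$ or $\pm\delta$, preserving its mean square. Let $R_s(x)$ be the infimum over $\delta$ of $s\delta$ plus the expected norm of the rounded vector, and let $\rho(s)=\sup_x\|x\|/R_s(x)$. There are $\mathcal O(n\log n)$ vectors on which every linear map into $\ell_1^s$ has distortion at least $\rho(s)/6$. Conversely, suppose that the norm embeds into $L_1$ with bounded distortion, which is necessary for any reduction with bounded distortion. Then an oblivious random matrix with $\mathcal O(s^{1+\eta}\log K)$ rows has distortion $\mathcal O(\eta^{-1/2}\rho(s))$ on any $K$ given vectors, for every $0<\eta\le1$. For the $\ell_1$ norm, $R_s$ is equivalent to the interpolation norm of Krahmer and Ward. For symmetric norms we obtain a closed formula for the trade-off between dimension, distortion and number of points, which is tight up to a factor $\log n$ in the dimension.
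\end{abstract}

\section{Introduction}
Random linear maps are the standard tool for compressing Euclidean data. By the Johnson--Lindenstrauss Lemma \cite{JL}, the Euclidean norms of any $K$ vectors are nearly preserved by a random matrix with $\mathcal O(\log K)$ rows. The matrix can be drawn without looking at the vectors, and a Gaussian matrix still works if the images are measured in the $\ell_1$ norm; see for instance \cite{PV}.

Other norms behave very differently. Charikar and Sahai \cite{CS} and Lee, Mendel and Naor \cite{LMN} found $\mathcal O(n)$ vectors in $\ell_1^n$ on which every linear map into $\ell_1^m$ has distortion $\Omega(\sqrt{n/m})$. In the other direction, all of $\ell_p^n$, $1<p<2$, embeds into $\ell_1^{\mathcal O(n)}$ \cite{JS82}. By a recent theorem of Reis and Rothvoss \cite{RR}, which sharpens Talagrand's bound \cite{Tal}, so does every $n$-dimensional subspace of $L_1$. Below dimension $n$, linear embeddings are known for special sets, such as sparse vectors \cite{BGIKS,CS,FG}, model-sparse vectors \cite{IR} and, with an additive error, sets with a small envelope \cite{Esk}. There are also structural results for two related problems: reduction into subspaces of the given space \cite{JN}, and sketching with an arbitrary decoder \cite{AKR}. They do not say how many coordinates of $\ell_1$ a given norm requires.

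Our starting point is the work of Krahmer and Ward \cite{KW}, who connected the Euclidean, sparse and $\ell_1$ cases through one family of norms. Sort the coordinates of $x\in\R^n$ by decreasing magnitude, cut them into consecutive blocks $S_1,S_2,\dots$ of size $s$ (the last may be shorter), and set $\|x\|_{1,2,s}=(\sum_\ell\|x_{S_\ell}\|_1^2)^{1/2}$.

\begin{prop}[From \cite{KW}]\label{prop:KW}
Let $T\subset\R^n$ have $K$ elements, and let $m\ge Cs\log(nK)$ be a multiple of $s$. Let $\Psi$ be the suitably scaled entrywise product $A\circ G$ of a random binary $m\times n$ matrix $A$ with $m/s$ ones per column and a standard Gaussian matrix $G$. With high probability, $\frac12\|x\|_{1,2,s}\le\|\Psi x\|_1\le2\|x\|_{1,2,s}$ for all $x\in T$.
\end{prop}

This suggests that $\|x\|_{1,2,s}$ is the part of $\|x\|_1$ which $s$ linear measurements can retain. We ask what that part is for a general norm, and whether a masked Gaussian matrix always captures it.

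\subsection{Contribution of this work}
We answer these questions for every \emph{unconditional} norm $\|\cdot\|$ on $\R^n$, that is, every norm which is invariant under sign changes of the coordinates. After rescaling the coordinates we may assume that it is \emph{normalized}: $\|e_i\|=1$ for all $i$. It is \emph{symmetric} if it is also invariant under permutations. We write $\kappa$ for the infimal distortion of a linear embedding of $(\R^n,\|\cdot\|)$ into $L_1$.

A matrix has distortion at most $D$ on a set $T$ if some multiple $\Phi$ of it satisfies $\|x\|\le\|\Phi x\|_1\le D\|x\|$ for all $x\in T$. Pairwise distances are covered by passing to $T-T$. The quantity of interest is
\[
D(m,K)=\sup_{|T|\le K}\ \inf\{\text{distortion of $\Phi$ on $T$}:\ \Phi\text{ has at most $m$ rows}\}.
\]
Note that $\Phi$ may depend on $T$.

For $\delta>0$, let $Q_\delta x$ be the random vector with independent coordinates defined as follows. If $|x_i|\ge\delta$, then $(Q_\delta x)_i=x_i$. Otherwise $(Q_\delta x)_i$ equals $\delta\operatorname{sign}(x_i)$ with probability $x_i^2/\delta^2$, and $0$ with the remaining probability. For real $s\ge1$, put
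\begin{equation}\label{eq:R}
R_s(x)=\inf_{\delta>0}\big\{s\delta+\E\|Q_\delta x\|\big\},
\qquad
\rho(s)=\sup_{x\ne0}\frac{\|x\|}{R_s(x)}.
\end{equation}
Our main result says that $\kappa$ and $\rho$ are the only obstructions to linear dimension reduction.

\begin{theorem}\label{thm:main}
For every normalized unconditional norm on $\R^n$, and all $s\ge1$, $0<\eta\le1$ and $K\ge C_0\,n\log n$,
\[
D(s,K)\ \ge\ \max\Big\{\frac{\kappa}{4},\frac{\rho(s)}{6}\Big\}
\qquad\text{and}\qquad
D\big(Cs^{1+\eta}\log K,\,K\big)\ \le\ \frac{C\kappa^2}{\sqrt\eta}\,\rho(s).
\]
The upper bound holds for all $K\ge2$ and is attained by an oblivious random matrix.
\end{theorem}

\begin{remark}
The theorem identifies the exact exponent of dimension reduction. Fix $\alpha\ge0$ and a sequence of normalized unconditional norms on $\R^n$, $n\to\infty$. The following are equivalent:
\begin{enumerate}[(a)]
\item for every $\beta>\alpha$, sets of polynomial size embed linearly into $\ell_1^{\mathcal O(n^\beta)}$ with bounded distortion;
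\item $\kappa$ is bounded, and $\rho(n^\beta)$ is bounded for every $\beta>\alpha$.
\end{enumerate}
In particular, letting the map depend on the data never improves the exponent.
\end{remark}

Theorem \ref{thm:main} comes from a statement about individual vectors, which extends Proposition \ref{prop:KW} and supplies a converse.

\begin{theorem}\label{thm:point}
Fix a normalized unconditional norm on $\R^n$ and $s\ge1$.
\begin{enumerate}[(i)]
\item Let $\lambda\ge2$ and $\Lambda=\sqrt{1+\log s/\log\lambda}$. For every $m$ there is an $m\times n$ random matrix $\Psi$, the entrywise product of a nonnegative random mask and a standard Gaussian matrix, such that for each $x\in\R^n$, with probability at least $1-2\exp(-cm/(\lambda s))$,
\[
c\kappa^{-1}R_s(x)\ \le\ \|\Psi x\|_1\ \le\ C\kappa\Lambda\,R_{\lambda s}(x)\ \le\ C\kappa\Lambda\,\|x\|.
\]
For a symmetric norm the same holds with $\lambda=\Lambda=1$. It also holds with $\lambda=1$ and $\Lambda=1/(p-1)$ if $\kappa$ is replaced by the distortion of an embedding into $L_p$, $1<p<2$.
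\item For every $x\ne0$ there is a set $T$ of at most $C_0\,n\log n$ vectors with the following property. If $\Phi$ has at most $s$ rows and $\|\Phi z\|_1\le\|z\|$ for all $z\in T$, then the average of $\|\Phi x'\|_1$ over all sign changes $x'$ of $x$ is at most $3R_s(x)$. Moreover, some sign change $x'\in T$ has $\|\Phi x'\|_1\le6R_s(x)$.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:sharp} below shows that the factor $\Lambda$ in part (i) cannot be improved in general. For symmetric norms the answer is explicit, even for sets of exponential size.

\begin{theorem}\label{thm:sym}
Fix a normalized symmetric norm on $\R^n$ and let $\varphi(k)=\|e_1+\dots+e_k\|$. For integers $1\le r\le k\le n$, put
\[
K=n^{C_1r},\qquad M=r\,\frac{\varphi(k)}{\varphi(r)},\qquad \Delta=\frac{\varphi(n)/\sqrt n}{\varphi(k)/\sqrt k},
\]
where $C_1$ is a suitable absolute constant. Then
\[
D(M,K)\ge c\Delta\qquad\text{and}\qquad D(C\kappa^2M\log n,\,K)\le C\kappa^4\Delta .
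\]
An oblivious random matrix attains the upper bound with probability at least $0.9$, even if all $r$-sparse vectors are added to the given set.
\end{theorem}

\noindent The following special cases illustrate these results.
\begin{enumerate}
\item For the $\ell_1$ norm, $\|x\|_{1,2,s}\le R_s(x)\le3\|x\|_{1,2,s}$; see the appendix. So Theorem \ref{thm:point} gives an embedding as in Proposition \ref{prop:KW}, up to constants, together with the lower bound of \cite{CS,LMN}.
\item Theorem \ref{thm:sym} with $k=r$ gives dimension $\mathcal O(\log K)$ for the Euclidean norm. For $\|\cdot\|_{1,2,s}$ and $r=k=s$, it embeds all $s$-sparse vectors of $\ell_1^n$ into $\ell_1^{\mathcal O(s\log n)}$, as in \cite{BGIKS}. For $\ell_p^n$ and $r=k=n$, it gives the dimension of \cite{JS82} up to a logarithm. In each case our distortion is a constant rather than $1+\varepsilon$.
\item For the elastic net $\|x\|_2+\beta\|x\|_1$ with $n^{-1/2}\le\beta\le1$ and $r=1$, the distortion $\Delta$ has order $\min\{\beta\sqrt n,\sqrt{\beta n/M}\}$. Thus a norm can be within a large constant $t$ of the Euclidean norm and still need on the order of $\sqrt n/t$ coordinates before the distortion drops below $ct$.
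\item Every $s$-sparse vector has $R_s(x)=\|x\|$, whatever the norm. Hence, when $\kappa$ is bounded, any $K$ such vectors embed into $\mathcal O(s^{1+\eta}\log K)$ dimensions with distortion $\mathcal O(\eta^{-1/2})$. This covers all overlapping group norms $\sum_g w_g\|x_g\|_2$, with arbitrary groups and weights.
\end{enumerate}

\subsection{Outline of the proof of Theorem \ref{thm:main}}
Rounding at level $\delta$ changes a weighted Euclidean norm with weights in $[0,1]$ by at most $\delta$ on average. By Khintchine's inequality, each row of a matrix acts on randomly signed vectors like such a norm. So $s$ rows cannot separate $x$ from $Q_\delta x$ by more than about $s\delta$. This gives the lower bound.

For the upper bound, we first write the norm, up to constants, as $\sum_u\|(u_ix_i)_i\|_2$ for a finite family of weight vectors $u$. We cut each $u$ into pieces with comparable entries and throw rescaled copies of the pieces into the rows of the mask. Subsection \ref{sec:conc} shows that $\|\Psi x\|_1$ concentrates around its mean $N(x)$, and subsection \ref{sec:analytic} estimates such means. In subsection \ref{sec:comb} we choose the pieces and prove $R_s(x)\le3N(x)$ by rounding at the level $\delta=N(x)/s$. Cutting $u$ can increase the norm by an unbounded factor. However, pieces with very large entries collide in the rows and cancel, and pieces with very small entries are negligible. Only $\mathcal O(\Lambda^2)$ pieces of each $u$ remain, and they cost a factor $\mathcal O(\Lambda)$.

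Several tools are borrowed. The form $A\circ G$ and the block estimate in Lemma \ref{lem:symnorm} come from \cite{KW}. Poisson and stable embeddings into $L_1$ are classical \cite{BDK,JMST,JS82}, as are averages over permutations \cite{KS}. The map $Q_\delta$ is a variant of length-squared sampling \cite{FKV}, and geometric level sets are familiar from streaming algorithms \cite{IW}. Row-wise Khintchine estimates are used for lower bounds in \cite{IR}. The contraction argument in Lemma \ref{lem:conc} follows \cite{PV}, and reducing the number of test vectors by sparsification follows \cite{JS94}.

\subsection{Notation}
We assume $n\ge2$. The letters $C,c$ stand for positive absolute constants that may vary, while $C_0,C_1$ are fixed. Products, squares, square roots and minima of vectors are coordinatewise; thus $ux=(u_ix_i)_i$. We write $\one_S$ for the indicator vector of $S\subset[n]$, $x_S=\one_Sx$, and $\epsilon$ for a vector of independent random signs. The $j$th row of $\Phi$ is $\Phi_j$, so $\Phi_jx$ is again a coordinatewise product. We use Khintchine's inequality \cite{Sza} in the form
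\[
2^{-1/2}\|y\|_2\le(\E|\langle\epsilon,y\rangle|^p)^{1/p}\le\|y\|_2,\qquad 1\le p\le2 .
\]
An unconditional norm is monotone in the magnitudes of the coordinates. The rounding satisfies
\begin{equation}\label{eq:moments}
\E(Q_\delta x)_i^2=x_i^2,\qquad \E|(Q_\delta x)_i|=\min\{|x_i|,x_i^2/\delta\}.
\end{equation}
We use the definition \eqref{eq:R} also for norms that are not normalized. Letting $\delta\to0$ shows $R_s(x)\le\|x\|$. Since $|x|\le|Q_\delta x|+\delta\one_{\operatorname{supp}x}$, we have
\begin{equation}\label{eq:sparse}
R_s(x)=\|x\|\quad\text{whenever}\quad\|\one_{\operatorname{supp}x}\|\le s .
\end{equation}
If $S$ indexes the $k$ largest coordinates of $x$ in magnitude, then
\begin{equation}\label{eq:block}
\|x_S\|_1\le\|x\|_{1,2,k},\qquad \sqrt k\,\|x_{S^c}\|_2\le\|x\|_{1,2,k},
\end{equation}
the latter because $\sqrt k\|x_{S_{\ell+1}}\|_2\le\|x_{S_\ell}\|_1$. For a symmetric norm, $\varphi(k)/k$ is nonincreasing, since $\frac jk\one_{[k]}$ is an average of permutations of $\one_{[j]}$ when $j\le k$.

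A \emph{$p$-group norm} is a norm of the form $(\sum_{u\in U}\|ux\|_2^p)^{1/p}$, where $U$ is a finite family of nonzero vectors in $[0,\infty)^n$, with repetitions allowed. For $p=1$ we call it a \emph{group norm}. Group norms embed isometrically into $L_1$, because Euclidean spaces do.

\section{Proof ingredients}
This section develops the tools. They are combined in Section \ref{sec:proofs}.

\subsection{Concentration lemmas}\label{sec:conc}
All of our matrices come from one construction. An \emph{admissible family} is a $\sigma$-finite measure space $(\Omega,\nu)$ with a measurable map $v:\Omega\to[0,1]^n$ such that
\begin{equation}\label{eq:adm}
0<\int v_i^2\dd\nu\le2\qquad\text{for all }i\in[n].
\end{equation}
Given a real number $M\ge1$, let $\Pi$ be a Poisson process on $\Omega$ with intensity $\nu/M$, and put $H=\sum_{\omega\in\Pi}v(\omega)^2$. Let $A$ be the matrix whose $m$ rows are independent copies of $\sqrt H$. With an independent standard Gaussian matrix $G$, define
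\[
d=\frac mM,\qquad \Psi=\sqrt{\frac\pi2}\,\frac1d\,A\circ G .
\]
For a fixed $x$ we write $b(\omega)=\|v(\omega)x\|_2$ and $W=\langle H,x^2\rangle=\sum_{\omega\in\Pi}b(\omega)^2$. Given $A$, the coordinates of $(A\circ G)x$ are centered Gaussians, and their variances are independent copies of $W$. Therefore
\begin{equation}\label{eq:N}
N(x):=\E\|\Psi x\|_1=M\,\E\sqrt W=M\,\E\|\sqrt H\,x\|_2 .
\end{equation}
This is an unconditional norm, and it does not depend on $m$.

We use two standard identities for a Poisson process $\Pi$ with intensity $\mu$ and nonnegative measurable $f$ and $F$; see \cite[Chapters 3 and 4]{LaP}. The second is Mecke's formula.
\begin{equation}\label{eq:poisson}
\E\exp\sum_{\omega\in\Pi}f(\omega)=\exp\int(e^f-1)\dd\mu,
\qquad
\E\sum_{\omega\in\Pi}F(\omega,\Pi)=\int\E F(\omega,\Pi+\delta_\omega)\dd\mu(\omega).
\end{equation}

\begin{lemma}\label{lem:conc}
For every admissible family the following hold.
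\begin{enumerate}[(i)]
\item For $x\in\R^n$ and $0<t\le1$,
$\ \P\big(|\|\Psi x\|_1-N(x)|>2t\|x\|_2\big)\le2e^{-dt^2/32}$.
\item If $d\ge\log n$, $T\subset\R^n$ is bounded and $g$ is a standard Gaussian vector, then
\[
\E\sup_{x\in T}\big|\|\Psi x\|_1-N(x)\big|\le\frac C{\sqrt d}\,\E\sup_{x\in T}|\langle g,x\rangle| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_j(x)$ be the $j$th coordinate of $(A\circ G)x$, and let $Z(x)=\sum_j|Y_j(x)|$. The $m$ Poisson processes behind $A$ together form a Poisson process with intensity $d\cdot\nu$.

(i) Assume $\|x\|_2=1$, so that $b\le1$ and $\int b^2\dd\nu\le2$. The $Y_j$ are independent and symmetric. For $|\theta|\le1/2$, symmetrization and \eqref{eq:poisson} give
\[
\E e^{\theta(Z-\E Z)}\le\E e^{2\theta\sum_j\epsilon_j|Y_j|}=\E e^{2\theta\sum_jY_j}
=\exp\Big(d\int(e^{2\theta^2b^2}-1)\dd\nu\Big)\le e^{8d\theta^2},
\]
where we used $e^y-1\le2y$ on $[0,1]$. Taking $\theta=\pm t/16$ yields $\P(|Z-\E Z|>td)\le2e^{-dt^2/32}$, and $\sqrt{\pi/2}\le2$.

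(ii) By symmetrization and the contraction principle \cite[Theorem 4.12]{LT},
\[
\E\sup_{x\in T}|Z(x)-\E Z(x)|\le4\,\E\sup_{x\in T}\Big|\sum_j\epsilon_jY_j(x)\Big|
=4\,\E\sup_{x\in T}\Big|\sum_i\sigma_ig_ix_i\Big|,\qquad\sigma_i^2=\sum_jA_{ji}^2 .
\]
Given $A$, the last expectation is convex and even in each $\sigma_i$, so it is at most $\max_i\sigma_i\cdot\E\sup_{x\in T}|\langle g,x\rangle|$. By \eqref{eq:poisson}, $\E e^{\sigma_i^2}\le e^{4d}$. Hence $\E\max_i\sigma_i^2\le\log n+4d\le5d$, and the claim follows after dividing by $d$.
\end{proof}

\subsection{Analytic ingredients}\label{sec:analytic}
We begin with the effect of rounding on a weighted Euclidean norm.

\begin{lemma}\label{lem:round}
If $f,x\in\R^n$ and $fx\ne0$, then
\[
\|fx\|_2\le\E\|fQ_\delta x\|_2+\delta\,\frac{\|f^2x\|_2}{\|fx\|_2}\le\E\|fQ_\delta x\|_2+\delta\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
The variable $Z=\|fQ_\delta x\|_2^2$ has mean $\|fx\|_2^2$ and variance at most $\sum_if_i^4\delta^2x_i^2$. Take expectations in $\sqrt{\E Z}-\sqrt Z\le|Z-\E Z|/\sqrt{\E Z}$.
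\end{proof}

The next lemma contains all that we need about the mean \eqref{eq:N}.

\begin{lemma}\label{lem:mean}
Fix an admissible family, $M\ge1$ and $x\ne0$, and let $a=N(x)/M$.
\begin{enumerate}[(i)]
\item For every measurable $E\subset\Omega$, $\ N(x)\le\int_Eb\dd\nu+\big(M\int_{E^c}b^2\dd\nu\big)^{1/2}$.
\item $\int\min\{b,b^2/a\}\dd\nu\le2N(x)$.
\item $N(x)\le\E N(Q_\delta x)+2M\delta$ for every $\delta>0$. In particular, if $N\le\Gamma\|\cdot\|$ with $\Gamma\ge2$, then $N\le\Gamma R_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\sqrt W\le\sum_{\Pi\cap E}b+(\sum_{\Pi\setminus E}b^2)^{1/2}$. Take expectations, apply Jensen's inequality to the second term, and multiply by $M$.

(ii) Write $\sqrt W=\sum_{\omega\in\Pi,\,b(\omega)>0}b(\omega)^2/\sqrt W$. By Mecke's formula, the bound $\sqrt{W+b^2}\le\sqrt W+b$, and Jensen's inequality,
\[
N(x)=\int_{b>0}\E\frac{b^2}{\sqrt{W+b^2}}\dd\nu\ge\int\frac{b^2}{a+b}\dd\nu\ge\frac12\int\min\{b,b^2/a\}\dd\nu .
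\]

(iii) Let $\Theta=\langle H^2,x^2\rangle/W$ if $W>0$, and $\Theta=0$ otherwise. Lemma \ref{lem:round} with $f=\sqrt H$ gives $N(x)\le\E N(Q_\delta x)+M\delta\,\E\sqrt\Theta$, so it suffices to prove $\E\Theta\le3$. For any $y>0$, Mecke's formula and \eqref{eq:adm} show that
\[
\E\frac{H_i}{W+y}=\frac1M\int v_i^2\,\E\frac1{W+b^2+y}\dd\nu\le2\,\E\frac1{W+y}.
\]
Now $\langle H^2,x^2\rangle=\sum_{\omega\in\Pi}\sum_iv_i(\omega)^2x_i^2H_i$. Two more applications of Mecke's formula give
\[
\E\Theta=\frac1M\int_{b>0}\sum_iv_i^2x_i^2\,\E\frac{H_i+v_i^2}{W+b^2}\dd\nu
\le\frac3M\int_{b>0}\E\frac{b^2}{W+b^2}\dd\nu=3\,\P(W>0).\qedhere
\]
\end{proof}

The following standard reduction is proved in the appendix.

\begin{lemma}\label{lem:group}
Let $1\le p<2$. Suppose that a normalized unconditional norm embeds into $L_p$ with infimal distortion at most $\kappa$. Then there is a normalized $p$-group norm $\|\cdot\|'$ with $(2\kappa)^{-1}\|x\|\le\|x\|'\le2\kappa\|x\|$ for all $x$. If $p=1$ and the norm is symmetric, the family $U$ can be taken invariant under permutations.
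\end{lemma}

A normalized $p$-group norm has $\sum_uu_i^p=1$ for each $i$, so Minkowski's inequality gives $\|x\|_2\le\|x\|$. Lemma \ref{lem:round} with $f=\one_{[n]}$ improves this to
\begin{equation}\label{eq:l2}
\|x\|_2\le R_s(x)\le\|x\|,\qquad s\ge1 .
\end{equation}

\begin{lemma}\label{lem:symnorm}
Suppose that $\|x\|=\E\|Fx\|_2$ for a random vector $F$, and that this norm is symmetric. With $\varphi(k)=\|\one_{[k]}\|$, for all $k\in[n]$,
\[
\frac{\varphi(k)}k\,\|x\|_{1,2,k}\le\|x\|\le\frac{\varphi(n)}{\sqrt n}\,\|x\|_2 .
\]
\end{lemma}

\begin{proof}
Let $S_1,S_2,\dots$ be the blocks of size $k$ of $x$. The triangle inequality in $\ell_2$, applied to the random vector $(\|Fx_{S_\ell}\|_2)_\ell$, gives $\|x\|^2\ge\sum_\ell\|x_{S_\ell}\|^2$. Averaging $|x_{S_\ell}|$ over the permutations of a $k$-set containing $S_\ell$ gives $\|x_{S_\ell}\|\ge\varphi(k)\|x_{S_\ell}\|_1/k$. This proves the first inequality. For the second, let $x_\pi$ be a random permutation of $x$. Then $\|x\|=\E_\pi\|x_\pi\|\le\E_F(\E_\pi\|Fx_\pi\|_2^2)^{1/2}=\E\|F\|_2\cdot\|x\|_2/\sqrt n$.
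\end{proof}

\subsection{Combinatorial ingredients}\label{sec:comb}
We now choose the pieces that are thrown into the rows. The first construction applies to every group norm.

\begin{prop}\label{prop:general}
Let $\|\cdot\|$ be a normalized group norm, $s\ge1$, $\lambda\ge2$ and $M=\lambda s$. There is an admissible family for which
\[
\tfrac13R_s(x)\le N(x)\le5\sqrt{1+\log s/\log\lambda}\ \|x\|\qquad\text{for all }x.
\]
\end{prop}

\begin{proof}
For $u\in U$ and $k\in\mathbb Z$, let $u^{(k)}$ be the restriction of $u$ to the coordinates with $\lambda^{k-1}<u_i\le\lambda^k$. Let $\Omega$ be the finite set of pairs $(u,k)$ with $u^{(k)}\ne0$, and put
\[
v(u,k)=\lambda^{-k}u^{(k)},\qquad\nu(\{(u,k)\})=\lambda^k .
\]
Then $0<\int v_i^2\dd\nu\le\int v_i\dd\nu=\sum_uu_i=1$, so the family is admissible. Moreover $v_i\le\lambda v_i^2$.

For the lower bound, let $x\ne0$, $a=N(x)/M$ and $\delta=\lambda a$. By \eqref{eq:moments}, we have $\E\|vQ_\delta x\|_2\le b$, and also
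\[
\E\|vQ_\delta x\|_2\le\E\|vQ_\delta x\|_1\le\sum_i\frac{v_ix_i^2}{\delta}\le\frac{b^2}a .
\]
The triangle inequality gives $\|z\|\le\int\|vz\|_2\dd\nu$ for every $z$. So Lemma \ref{lem:mean}(ii) yields $\E\|Q_\delta x\|\le2N(x)$. Since $s\delta=N(x)$, we obtain $R_s(x)\le3N(x)$.

For the upper bound, assume $\|x\|=1$. Put $\alpha_u=\|ux\|_2$ and $\alpha_{u,k}=\|u^{(k)}x\|_2$. Then
\[
\sum_u\alpha_u=1,\qquad\sum_k\alpha_{u,k}^2=\alpha_u^2,\qquad\alpha_{u,k}\le\lambda^k\|x\|_2\le\lambda^k ,
\]
the last by \eqref{eq:l2}. Vectors $u$ with $\alpha_u=0$ contribute nothing below. Let $E=\{(u,k):\lambda^k\le M\alpha_u\}$. First,
\[
M\int_{E^c}b^2\dd\nu=M\sum_{(u,k)\notin E}\lambda^{-k}\alpha_{u,k}^2\le\sum_u\alpha_u=1 .
\]
Second, $\int_Eb\dd\nu=\sum_{(u,k)\in E}\alpha_{u,k}$. For fixed $u$, the terms with $\lambda^k\le\alpha_u$ are bounded by a geometric series with sum at most $2\alpha_u$. At most $\lceil\log_\lambda M\rceil\le2+\log_\lambda s$ integers $k$ satisfy $\alpha_u<\lambda^k\le M\alpha_u$. By Cauchy--Schwarz, their terms add up to at most $\alpha_u\sqrt{2+\log_\lambda s}$. Lemma \ref{lem:mean}(i) now gives $N(x)\le3+\sqrt{2+\log_\lambda s}$, which implies the claim.
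\end{proof}

When $p>1$, truncation can replace the cutting.

\begin{prop}\label{prop:Lp}
Let $\|\cdot\|$ be a normalized $p$-group norm with $1<p<2$, and let $M\ge1$. There is an admissible family for which $\frac13R_M(x)\le N(x)\le\frac2{p-1}\|x\|$ for all $x$.
\end{prop}

\begin{proof}
Let $\gamma=p(2-p)/2$, so that $\gamma\int_0^\infty\min\{1,t^2y^2\}\,t^{-1-p}\dd t=y^p$ for $y\ge0$. On $\Omega=U\times(0,\infty)$, let $\nu$ be the product of counting measure and $\gamma M^{1-p}t^{-1-p}\dd t$. Let $v(u,t)=\min\{tu,\one_{[n]}\}$. Then $\int v_i^2\dd\nu=M^{1-p}\le1$.

Let $x\ne0$, $a=N(x)/M$ and $z=Q_ax$. The nonzero coordinates of $z$ have magnitude at least $a$. Hence either $vz=tuz$, or both $\|vz\|_2$ and $t\|uz\|_2$ are at least $a$. It follows that
\[
M^{1-p}\frac{\|z\|^p}{a^p}=\int\min\Big\{1,\frac{t^2\|uz\|_2^2}{a^2}\Big\}\dd\nu=\int\min\Big\{1,\frac{\|vz\|_2^2}{a^2}\Big\}\dd\nu .
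\]
By Jensen's inequality and Lemma \ref{lem:mean}(ii), the right side has expectation at most $\int\min\{1,b^2/a^2\}\dd\nu\le2N(x)/a=2M$. Thus $\E\|z\|\le2Ma$, and $R_M(x)\le3N(x)$.

Now let $\|x\|=1$ and $\tau=t\|ux\|_2$, so that $b\le\tau$. The image of $\nu$ under $\tau$ has density $\gamma M^{1-p}\tau^{-1-p}$ on $(0,\infty)$. Lemma \ref{lem:mean}(i) with $E=\{\tau>1/M\}$ gives $N(x)\le\gamma/(p-1)+\sqrt{\gamma/(2-p)}\le2/(p-1)$.
\end{proof}

For a symmetric norm, one cut of each $u$ suffices, and the large entries can be replaced by single coordinates.

\begin{prop}\label{prop:sym}
Let $\|\cdot\|$ be a group norm, not necessarily normalized, whose family $U$ is invariant under permutations. Let $k\in[n]$, and suppose that $M=\|\one_{[k]}\|$ satisfies $1\le M\le k$. There is an admissible family for which $N$ is symmetric and $\frac14R_M(x)\le N(x)\le5\|x\|$ for all $x$.
\end{prop}

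\begin{proof}
Let $I$ be a uniformly random $k$-subset of $[n]$, and let $t_u=\E\|u_I\|_2$. Then $\sum_ut_u=M$. Split $u=u'+u''$, where $u'$ keeps the entries that are at most $t_u$. By invariance, $\beta=\sum_uu''_i$ does not depend on $i$. Our family consists of the vectors $u'/t_u$, with mass $t_u$, and the vectors $e_1,\dots,e_n$, each with mass $\beta$. It is invariant under permutations, so $N$ is symmetric.

Conditioned on $i\in I$, the set $I\setminus\{i\}$ has the same law as an unconditioned copy of $I$ with one element removed, namely $i$ if it is present and a random element otherwise. Hence $\E[\|u_I\|_2\mid i\in I]\le u_i+t_u$. By Jensen's inequality,
\[
t_u=\frac kn\sum_{i:\,u_i>0}u_i^2\,\E\Big[\frac1{\|u_I\|_2}\,\Big|\,i\in I\Big]
\ge\frac kn\sum_i\frac{u_i^2}{u_i+t_u}
\ge\frac k{2n}\Big(\frac{\|u'\|_2^2}{t_u}+\|u''\|_1\Big).
\]
Summing over $u$ and using invariance, we get
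\begin{equation}\label{eq:beta}
\beta\le\int v_i^2\dd\nu=\frac1n\sum_u\Big(\frac{\|u'\|_2^2}{t_u}+\|u''\|_1\Big)\le\frac{2M}k\le2 .
\end{equation}
So the family is admissible.

Let $x\ne0$ and $a=N(x)/M$. Every $z$ satisfies $\|z\|\le\sum_u\|u'z\|_2+\beta\|z\|_1$. By \eqref{eq:moments},
\[
\E\|Q_ax\|\le\sum_u\|u'x\|_2+\beta\sum_i\min\{|x_i|,x_i^2/a\}\le Ma+\int\min\{b,b^2/a\}\dd\nu .
\]
In the last step we applied $b\le a+\min\{b,b^2/a\}$ to the pieces $u'/t_u$, whose total mass is $M$. Lemma \ref{lem:mean}(ii) gives $\E\|Q_ax\|\le3N(x)$, so $R_M(x)\le4N(x)$.

Finally, let $S$ index the $k$ largest coordinates of $x$. Apply Lemma \ref{lem:mean}(i), with $E$ consisting of all pieces $u'/t_u$ and the $e_i$ with $i\in S$. By \eqref{eq:beta}, \eqref{eq:block} and Lemma \ref{lem:symnorm},
\[
N(x)\le\|x\|+\beta\|x_S\|_1+\sqrt{M\beta}\,\|x_{S^c}\|_2\le\|x\|+(2+\sqrt2)\frac Mk\|x\|_{1,2,k}\le5\|x\| .\qedhere
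\]
\end{proof}

The lower bounds need small test sets. We use Talagrand's theorem \cite{Tal} in its sampling form; see also \cite{CP}. It states that for every finitely supported random vector $Z$ in $\R^n$, there are at most $Cn\log n$ points $z_l$ in its support and weights $p_l>0$ such that
\begin{equation}\label{eq:tal}
\E|\langle f,Z\rangle|\le\sum_lp_l|\langle f,z_l\rangle|\le2\,\E|\langle f,Z\rangle|\qquad\text{for all }f\in\R^n .
\end{equation}
Using \cite{RR} instead would replace $n\log n$ by $n$ in Theorems \ref{thm:main} and \ref{thm:point}.

\begin{lemma}\label{lem:test}
Fix an unconditional norm on $\R^n$.
\begin{enumerate}[(i)]
\item The support of every finitely supported random vector $Z$ contains a set $T_Z$ of size at most $Cn\log n$ with the following property, for all matrices $\Phi$ and all $\alpha\ge0$. If $\|\Phi z\|_1\le\alpha\|z\|$ on $T_Z$, then $\E\|\Phi Z\|_1\le2\alpha\E\|Z\|$. If $\|\Phi z\|_1\ge\alpha\|z\|$ on $T_Z$, then $\E\|\Phi Z\|_1\ge\frac\alpha2\E\|Z\|$.
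\item For $x\ne0$, let $T(x,\delta)=T_{\epsilon x}\cup T_{\epsilon Q_\delta x}$. Suppose that $\Phi$ has $m$ rows, that $\|\Phi z\|_1\le\|z\|$ on $T(x,\delta)$, and that $|\Phi_{ji}|\le\theta$ whenever $x_i\ne0$. Then
\[
\E\|\Phi(\epsilon x)\|_1\le\theta m\delta+2\sqrt2\,\E\|Q_\delta x\| ,
\]
and some sign change $x'\in T(x,\delta)$ of $x$ has $\|\Phi x'\|_1\le2\,\E\|\Phi(\epsilon x)\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:tal} to $(Z,\|Z\|)\in\R^{n+1}$. The last coordinate shows that $\sum_lp_l\|z_l\|$ lies between $\E\|Z\|$ and $2\E\|Z\|$. Summing over the rows of $\Phi$ shows that $\sum_lp_l\|\Phi z_l\|_1$ lies between $\E\|\Phi Z\|_1$ and $2\E\|\Phi Z\|_1$. Both implications follow.

(ii) Apply Lemma \ref{lem:round} to each row, restricted to the support of $x$. With Khintchine's inequality this gives
\[
\E\|\Phi(\epsilon x)\|_1\le\sum_j\|\Phi_jx\|_2\le\theta m\delta+\sum_j\E\|\Phi_jQ_\delta x\|_2\le\theta m\delta+\sqrt2\,\E\|\Phi(\epsilon Q_\delta x)\|_1 .
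\]
Now use the first implication of (i) for $\epsilon Q_\delta x$. For the last claim, use the second implication for $\epsilon x$, with $\alpha=\min_{z\in T_{\epsilon x}}\|\Phi z\|_1/\|x\|$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:point} and \ref{thm:sym}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:point}]
(i) Passing to the norm of Lemma \ref{lem:group} changes $\|\cdot\|$ and every $R_s$ by a factor of at most $2\kappa$ in each direction. So it suffices to prove the bounds, without $\kappa$, for that norm.

In the general case use Proposition \ref{prop:general}. In the $L_p$ case use Proposition \ref{prop:Lp} with $M=s$. In the symmetric case use Proposition \ref{prop:sym} with the largest $k$ for which $M=\varphi(k)\le s$. Then $R_s\le2R_M$: if $k<n$, this follows from $s<\varphi(k+1)\le2M$, and if $k=n$, it follows from \eqref{eq:sparse}.

By Lemma \ref{lem:mean}(iii) and \eqref{eq:l2}, in all three cases $M\le\lambda s$ and
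\[
\tfrac18R_s(x)\le N(x)\le5\Lambda R_{\lambda s}(x),\qquad\|x\|_2\le8N(x).
\]
Lemma \ref{lem:conc}(i) with $t=1/32$ shows that $\frac12N(x)\le\|\Psi x\|_1\le\frac32N(x)$ with probability at least $1-2\exp(-cm/(\lambda s))$.

(ii) Lemma \ref{lem:round} with $f=e_i$ shows that $R_s(x)\ge\|x\|_\infty>0$. So we can choose $\delta$ with $2\sqrt2\,(s\delta+\E\|Q_\delta x\|)\le3R_s(x)$. Let $T=T(x,\delta)\cup\{e_1,\dots,e_n\}$. The conditions $\|\Phi e_i\|_1\le1$ bound all entries of $\Phi$ by $1$ in magnitude. Lemma \ref{lem:test}(ii) with $\theta=1$ gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, take $\lambda=2s^\eta$ in Theorem \ref{thm:point}(i), so that $\Lambda^2\le2/\eta$. With $\mathcal O(\lambda s\log K)$ rows, a union bound covers any $K$ given vectors. Since $R_s(x)\ge\|x\|/\rho(s)$, the distortion is at most $C\kappa^2\Lambda\rho(s)$.

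Theorem \ref{thm:point}(ii) gives $D(s,K)\ge\|x\|/(6R_s(x))$ for every $x\ne0$, and hence $D(s,K)\ge\rho(s)/6$.

It remains to show that $\kappa\le4D$ for every $D>D(s,K)$. We use the criterion of Lindenstrauss and Pe{\l}czy\'nski \cite[Theorem 7.3]{LP}. It says that $\kappa\le\Gamma$ provided that $\E\|X\|\le\Gamma\,\E\|Z\|$ for all finitely supported random vectors $X,Z$ which satisfy $\E|\langle f,X\rangle|\le\E|\langle f,Z\rangle|$ for every $f$. Given such $X$ and $Z$, choose $\Phi$ with $\|z\|\le\|\Phi z\|_1\le D\|z\|$ on $T_X\cup T_Z$, a set of size at most $K$. By Lemma \ref{lem:test}(i),
\[
\E\|X\|\le2\,\E\|\Phi X\|_1\le2\,\E\|\Phi Z\|_1\le4D\,\E\|Z\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
\emph{Upper bound.} Passing to the norm of Lemma \ref{lem:group} changes $M$, $\Delta$ and all distortions by factors of at most $4\kappa^2$. So we may assume that the norm is a group norm with permutation invariant $U$. Multiply it by $r/\varphi(r)$. This does not affect $M$, $\Delta$ or distortions, and afterwards $\varphi(r)=r$ and $\varphi(k)=M\in[r,k]$.

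Let $N$ be given by Proposition \ref{prop:sym}. By \eqref{eq:sparse}, $\|y\|\le4N(y)$ for every $k$-sparse $y$. Lemma \ref{lem:symnorm}, applied to $N$, therefore gives
\begin{equation}\label{eq:two}
\|x\|_{1,2,r}\le4N(x),\qquad\|x\|_{1,2,k}\le\frac{4k}{\varphi(k)}N(x).
\end{equation}
Applied to $\|\one_{[k]}\|$, the same lemma gives $\Delta\ge1$. If $S$ indexes the $k$ largest coordinates of $x$, then Lemma \ref{lem:symnorm}, \eqref{eq:block} and \eqref{eq:two} yield
\begin{equation}\label{eq:Ndist}
\tfrac15N(x)\le\|x\|\le\|x_S\|+\frac{\varphi(n)}{\sqrt n}\|x_{S^c}\|_2\le4N(x)+4\Delta N(x)\le8\Delta N(x).
\end{equation}

Let $\widehat T$ consist of the vectors $x/N(x)$, where $x\ne0$ is either $r$-sparse or one of the $K$ given vectors. By \eqref{eq:block} and \eqref{eq:two}, every element of $\widehat T$ has the form $y+z$ with $\|y\|_1\le4$ and $\|z\|_2\le4/\sqrt r$, where $z$ takes at most $K$ nonzero values. Hence
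\[
\E\sup_{x\in\widehat T}|\langle g,x\rangle|\le4\sqrt{2\log(2n)}+4\sqrt{2\log(2K)/r}\le C\sqrt{\log n}.
\]
Take $m=\lceil CM\log n\rceil$ with $C$ large. By Lemma \ref{lem:conc}(ii) and Markov's inequality, $|\|\Psi x\|_1-1|\le1/2$ on $\widehat T$ with probability at least $0.9$. By \eqref{eq:Ndist}, the distortion is then at most $120\Delta$.

\emph{Lower bound.} We return to the original norm. If $r>n/2$, then $\Delta\le\sqrt{n/k}\le\sqrt2$ and there is nothing to prove. So let $r\le n/2$, and put $\delta=\sqrt{n/k}$ and $\theta=\varphi(r)/r$. Let $T$ consist of all vectors in $\{0,\pm1\}^n$ with $r$ nonzero coordinates, together with the sets $T(\one_{E^c},\delta)$ for all $E\subset[n]$ of size $r$. Then $|T|\le(2n)^r+Cn^{r+1}\log n\le n^{C_1r}$.

Suppose that $\Phi$ has $m\le M$ rows and that $\|z\|/D\le\|\Phi z\|_1\le\|z\|$ on $T$. We claim that fewer than $r$ columns of $\Phi$ contain an entry of magnitude greater than $\theta$. Otherwise, let $S$ be a set of $r$ such columns. A random sign vector $\sigma\in\{\pm1\}^m$ satisfies $\E|(\Phi^{\mathsf T}\sigma)_i|\ge\max_j|\Phi_{ji}|>\theta$ for $i\in S$. So some $\sigma$ has $\|(\Phi^{\mathsf T}\sigma)_S\|_1>r\theta$. A suitable sign vector $z$ supported on $S$ then has $\|\Phi z\|_1\ge\langle\sigma,\Phi z\rangle>\varphi(r)=\|z\|$, a contradiction.

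Choose a set $E$ of size $r$ that contains all such columns, and let $x=\one_{E^c}$. Then $Q_\delta x=\delta\one_I$ for a random set $I$ with $\E|I|\le k$. Since $\varphi(j)\le(1+j/k)\varphi(k)$ for all $j$, we have $\E\|Q_\delta x\|\le2\delta\varphi(k)$. Also $\theta m\le\varphi(k)$. Lemma \ref{lem:test}(ii) provides a sign change $x'\in T$ of $x$ with $\|\Phi x'\|_1\le14\delta\varphi(k)$. On the other hand, $\|x'\|=\varphi(n-r)\ge\varphi(n)/2$. Therefore $D\ge\Delta/28$.
\end{proof}

\section{Discussion}
In $\ell_1$, any $K$ vectors with $s$ nonzero coordinates embed into $\mathcal O(s\log K)$ dimensions with constant distortion. For a general group norm, Theorem \ref{thm:point} pays either a factor $\lambda$ in the dimension or a factor $\Lambda$ in the distortion. We now show that this trade-off is real, already for sparse vectors. The example is a sum of finite martingale Hardy spaces $H^1$.

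\begin{prop}\label{prop:sharp}
Let $\lambda\ge2$ and $1\le J\le\lambda$ be integers. Put $q=200\lambda^2$, $B=48\lambda q^2$ and $s=B^J$. There are a normalized group norm on $\R^n$, $n\le2s^2$, and a set $T$ of at most $s^C$ vectors, each $2s$-sparse, on which every matrix with at most $\lambda s$ rows has distortion at least $\sqrt J/24$.
\end{prop}

Here $J$ has order $\log s/\log\lambda$. When $\lambda$ is large compared with $J$, Theorem \ref{thm:point}(i) with parameters $2s$ and $\sqrt\lambda$ embeds $T$ with at most $\lambda s$ rows and distortion $\mathcal O(\sqrt J)$. So the two bounds match.

\begin{proof}
The coordinates are the pairs $(t,w)$, where $t\in[s]$ and $w$ is a word over $[B]$ whose length, called its level, is between $1$ and $J$. Writing $w|j$ for the prefix of length $j$, set
\[
\|x\|=\sum_{t=1}^s\ \sum_{w\in[B]^J}\Big(\sum_{j=1}^JB^{2(j-J)}x_{(t,w|j)}^2\Big)^{1/2}.
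\]
On vectors supported on a single level this is the $\ell_1$ norm. Let $z_{j,t}$ equal $B^{-j}$ on the coordinates $(t,w)$ of level $j$, and zero elsewhere. For each $j$, partition $[s]$ into sets $P$ of size $k_j=s/B^j$. Put $z_t=\sum_jz_{j,t}$ and $y_{j,P}=\sum_{t\in P}z_{j,t}$. All these vectors are $2s$-sparse, and
\[
\|z_{j,t}\|=1,\qquad\|z_t\|=\sqrt J,\qquad\|y_{j,P}\|=k_j .
\]
Let $T$ consist of the standard basis and the sets $T_{\epsilon x}$, where $x$ ranges over these vectors.

Suppose that $\Phi$ has at most $\lambda s$ rows and that $\|z\|\le\|\Phi z\|_1\le D\|z\|$ on $T$. We may assume $D\le\lambda$, since $J\le\lambda$. Let $F(x)=\sum_i\|\Phi_ix\|_2$. By Lemma \ref{lem:test}(i) and Khintchine's inequality, $\frac12\|x\|\le F(x)\le3D\|x\|$ for each of the vectors above.

Put $b_i(j,t)=\|\Phi_iz_{j,t}\|_2$. The columns of $\Phi$ have Euclidean norm at most $\lambda$, so
\[
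\sum_ib_i(j,t)\le3\lambda,\qquad\sum_ib_i(j,t)^2\le\lambda^2B^{-j}.
\]
Call row $i$ \emph{light} for $(j,t)$ if $b_i(j,t)<B^{-j}/q$, \emph{heavy} if $b_i(j,t)>qB^{-j}$, and \emph{medium} otherwise. Let $\mu(j,t)$ be the sum of $b_i(j,t)$ over the medium rows. The sum over the heavy rows is at most $\lambda^2/q\le1/8$. The sum of squares over the light rows is at most $3\lambda B^{-j}/q$. Applying the triangle inequality to the medium and heavy terms, and Cauchy--Schwarz to the light terms, we find
\[
\frac{k_j}2\le F(y_{j,P})=\sum_i\Big(\sum_{t\in P}b_i(j,t)^2\Big)^{1/2}
\le\sum_{t\in P}\Big(\mu(j,t)+\frac18\Big)+\Big(\lambda s\cdot k_j\cdot\frac{3\lambda}{qB^j}\Big)^{1/2}.
\]
The last term equals $k_j\sqrt{3/200}\le k_j/8$. Summing over $P$ shows that, for each $j$, the average of $\mu(j,t)$ over $t\in[s]$ is at least $1/4$.

Now fix $t$. At most $3\lambda qB^j$ rows are medium for $(j,t)$. Hence at most $6\lambda qB^{j-1}$ rows are medium for some $(j',t)$ with $j'<j$, and they contribute at most $6\lambda q^2/B=1/8$ to $\mu(j,t)$. Assign each row to the first level at which it is medium, if there is one. Since $\|\Phi_iz_t\|_2\ge b_i(j,t)$ for every $j$, we obtain $F(z_t)\ge\sum_j(\mu(j,t)-1/8)$. Averaging over $t$ gives $3D\sqrt J\ge J/8$.
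\end{proof}

\begin{remark}
Some questions remain open. Proposition \ref{prop:sharp} shows that the pointwise Theorem \ref{thm:point} needs the factor $\Lambda$, but it does not decide whether the worst-case bound of Theorem \ref{thm:main} needs the loss in $\eta$. We have not optimized the dependence on $\kappa$. For sets of superpolynomial size, the factor $\log K$ in Theorem \ref{thm:main} can be wasteful, and we determine the dependence on $K$ only for symmetric norms. Finally, the definition of $R_s$ relies on the coordinates, and we do not know what should replace it for subspaces of $L_1$ without an unconditional basis.
\end{remark}

\section{Appendix}

\subsection{Computing $R_s$ for the $\ell_1$ norm}
Let $s\in[n]$. By \eqref{eq:moments},
\[
R_s(x)=\inf_{\delta>0}\ \min_{S\subset[n]}\Big\{s\delta+\|x_S\|_1+\frac{\|x_{S^c}\|_2^2}{\delta}\Big\}
=\min_{S\subset[n]}\big\{\|x_S\|_1+2\sqrt s\,\|x_{S^c}\|_2\big\}.
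\]
By \eqref{eq:block}, this is at most $3\|x\|_{1,2,s}$. It is at least $\|x\|_{1,2,s}$, because $\|\cdot\|_{1,2,s}$ is a norm \cite{KW} that is bounded by both $\|\cdot\|_1$ and $\sqrt s\,\|\cdot\|_2$.

\subsection{Proof of Lemma \ref{lem:group}}
Approximating an embedding into $L_p$ by simple functions, we find a finite matrix $V$ with $\|x\|\le\|Vx\|_p\le\sqrt2\,\kappa\|x\|$ for all $x$. Let $U$ consist of the coordinatewise absolute values of its nonzero rows. By unconditionality and Khintchine's inequality,
\[
\|x\|^p\le\E\|V(\epsilon x)\|_p^p\le\sum_{u\in U}\|ux\|_2^p\le2^{p/2}\,\E\|V(\epsilon x)\|_p^p\le(2\kappa\|x\|)^p .
\]
If $p=1$ and the norm is symmetric, replace each $u$ by its $n!$ permutations, each divided by $n!$. The outer bounds on $\sum_u\|ux\|_2$ remain valid.

Taking $x=e_i$ shows that $c_i=(\sum_uu_i^p)^{1/p}$ lies in $[1,2\kappa]$. Dividing the $i$th coordinate of every $u$ by $c_i$ gives a normalized $p$-group norm between $(2\kappa)^{-1}\|\cdot\|$ and $2\kappa\|\cdot\|$. In the symmetric case all $c_i$ are equal, so the family stays invariant under permutations. \qed

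\end{document}
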